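\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\spnewtheorem{assumption}[theorem]{Assumption}{\bfseries}{\itshape}
\spnewtheorem{algorithm}[theorem]{Algorithm}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Tail Exponents of a Randomized Primal-Dual Algorithm with Applications to Linear Programming and Parallel MRI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tail Exponents of a Randomized Primal-Dual Algorithm}
\institute{}
\maketitle

\begin{abstract}
The Stochastic Primal-Dual Hybrid Gradient method (SPDHG) converges almost surely on convex problems. We determine how unreliable a single run can be. On every convex problem with a saddle point, the largest error along the trajectory satisfies a power-law tail bound with exponent greater than $2$, so the iterates also converge in mean square. The value $2$ is optimal, and power-law tails occur for every number $n\geq2$ of blocks, however small the product of the step sizes. As a consequence, SPDHG does not in general converge linearly in expectation on linear programs: its mean-square error can decay more slowly than any prescribed power of the iteration count. For problems with a bounded saddle set and a local error bound, $O(\log(1/\varepsilon)+\delta^{-1/2})$ iterations give accuracy $\varepsilon$ with probability $1-\delta$, and the exponent $1/2$ cannot be lowered. For a class of unconstrained problems that includes the Lasso and support vector machines, we prove linear convergence in mean square without assuming compact domains.
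\end{abstract}

\section{Introduction}

Much of variational imaging and statistical learning comes down to solving
\begin{equation}\label{min}
\min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x),
\end{equation}
with finite-dimensional real Hilbert spaces $X,Y_i$, linear maps $A_i:X\to Y_i$, and convex functions $f_i,g$ that may take the value $+\infty$. Linear programs, the Lasso, support vector machines and parallel Magnetic Resonance Imaging (MRI) all fit this form. Primal-dual methods look for a saddle point of
\begin{equation}\label{saddle}
L(x,y)=g(x)+\sum_{i=1}^n\big(\langle A_ix,y_i\rangle-f_i^*(y_i)\big),\qquad y\in Y=Y_1\times\dots\times Y_n .
\end{equation}

The iterates of the deterministic Primal-Dual Hybrid Gradient method (PDHG) \cite{cp} never move away from a saddle point, in a suitable norm. They therefore stay in a compact set, and a local error bound is enough for linear convergence \cite{latafat,liang}. This covers every solvable linear or convex quadratic program.

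The stochastic version SPDHG of Chambolle et al.\ \cite{spdhg} updates one random dual block per iteration. Alacaoglu et al.\ \cite{afc} and Guti\'errez et al.\ \cite{gde} proved that it converges almost surely. Its known rates are stated in expectation, and they leave open how far a single run can stray. This question arises in both papers. The proof in \cite{gde} asserts that the iterates obey a deterministic bound, as they do for PDHG. In \cite{afc}, linear convergence for piecewise linear-quadratic problems is proved under the assumption of compact domains, because rare long excursions could not be controlled.

We show that these excursions exist and find their worst-case size. They are small enough for the iterates to converge in mean square on every convex problem. They are large enough that no moment of fixed order above two is bounded for all admissible step sizes. Their effect on the rate depends on the problem. For the Lasso and similar unconstrained models, convergence in mean square is linear. With constraints, an excursion of size $R$ can build up in $O(\log R)$ iterations and take order $R$ iterations to undo, and linear convergence in expectation fails.

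The results are stated in Section~\ref{sec:main}. Section~\ref{sec:sketch} derives them from one lemma and five propositions, which are proved in Section~\ref{sec:proofs}. Earlier work is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:ex} gives examples, including parallel MRI.

\section{Algorithm}

Write $Ax=(A_1x,\dots,A_nx)$ and $f^*(y)=\sum_if_i^*(y_i)$. The indices $j^0,j^1,\dots$ are independent with $\Prob(j^k=i)=p_i>0$, and $Q=\mathrm{diag}(p_1^{-1},\dots,p_n^{-1})$.

\begin{algorithm}[SPDHG \cite{spdhg}]\label{alg}
Fix $\tau,\sigma_i>0$ and $(x^0,y^0)\in X\times Y$, and let $\bar y^0=y^0$. For $k\geq0$,
\begin{align*}
x^{k+1}&=\prox_{\tau g}(x^k-\tau A^T\bar y^k),\\
y_i^{k+1}&=\begin{cases}\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})&\text{if } i=j^k,\\ y_i^k&\text{otherwise,}\end{cases}\\
\bar y^{k+1}&=y^{k+1}+Q(y^{k+1}-y^k).
\end{align*}
\end{algorithm}

We put $w^k=(x^k,y^k)$ and $w^K_{\rm av}=\frac1K\sum_{k=1}^Kw^k$. The set $\Sol$ of saddle points is the zero set of the maximal monotone operator
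\[
F(x,y)=\big(\partial g(x)+A^Ty,\ \partial f^*(y)-Ax\big).
\]
For $\hat w=(\hat x,\hat y)\in\Sol$, the Bregman distance is $D(w)=L(x,\hat y)-L(\hat x,y)\geq0$. The Hilbert norms are denoted by $\|\cdot\|$. Distances to subsets of $X\times Y$ are measured in the equivalent norm
\[
|w|^2=\tau^{-1}\|x\|^2+\sum_i(p_i\sigma_i)^{-1}\|y_i\|^2 .
\]
Unless stated otherwise, $c,C>0$ may change from line to line and may depend on the problem, the parameters of the algorithm and the starting point.

\section{Main Results}\label{sec:main}

Our first theorem needs only the standard hypotheses of \cite{afc,spdhg,gde}.

\begin{assumption}\label{assu}
The functions $g,f_i$ are proper, convex and lower semicontinuous, $\Sol\neq\emptyset$, and
\[
\gamma^2:=\max_i\ p_i^{-1}\tau\sigma_i\|A_i\|^2<1 .
\]
\end{assumption}

Throughout, $q_0=2+(1-\gamma^2)/10$.

\begin{theorem}[Tails and mean-square convergence]\label{thm:tail}
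Under Assumption~\ref{assu}, for every $\hat w\in\Sol$ and $R>0$,
\[
\Prob\Big(\sup_k|w^k-\hat w|>4R\,|w^0-\hat w|\Big)\leq R^{-q_0}.
\]
Moreover, $w^k$ converges to a random saddle point almost surely and in $L^s$ for every $s<q_0$, in particular in mean square.
\end{theorem}

For rates we add a local error bound.

\begin{assumption}\label{reg}
The set $\Sol$ is bounded, and $F$ is metrically subregular on $\Sol$: each saddle point has a neighbourhood on which $\dist(w,\Sol)\leq C\dist(0,F(w))$.
\end{assumption}

Subregularity holds whenever the graph of $F$ is a finite union of convex polyhedra \cite{robinson}. This is the case if $g$ and the $f_i$ are piecewise linear-quadratic \cite{rw}.

\begin{theorem}[Rates]\label{thm:rate}
Let Assumptions~\ref{assu} and \ref{reg} hold, and let $k\geq1$.
\begin{enumerate}[label=\roman*)]
\item We have $\E\dist(w^k,\Sol)^2\leq Ck^{2-q_0}$ and
\[
\Prob\big(\dist(w^l,\Sol)\leq Ce^{-cl}\text{ for all }l\geq k\big)\geq1-Ck^{-q_0}.
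\]
\item If each of $g,f_1,\dots,f_n$ is the sum of a convex quadratic function and a convex Lipschitz function, both finite everywhere, then
\[
\E\dist(w^k,\Sol)^2\leq Ce^{-ck}.
\]
\end{enumerate}
\end{theorem}

Our central result is that the power laws above cannot be avoided. For $\xi\in\mathbb R^n$ let $A_i\xi=\gamma\sqrt{p_i}\,\xi_i$. For $\beta>0$ consider the ridge regression problem
\begin{equation}\label{ridge}
\min_{\xi}\ \sum_{i=1}^n\frac1{2\beta}(A_i\xi)^2+\frac\beta2\|\xi\|^2
\end{equation}
and the linear program
\begin{equation}\label{lp}
\min_{\xi,\,t\in\mathbb R^n}\ \sum_{i=1}^nt_i\quad\text{subject to}\quad\beta|\xi_i|\leq t_i,\quad A_i\xi=0\quad(1\leq i\leq n).
\end{equation}
In \eqref{ridge}, $x=\xi$ and $g$ is the last term. In \eqref{lp}, $x=(\xi,t)$, each $f_i$ is the indicator of $\{0\}$, and $g$ is the objective plus the indicator of the inequalities. In both cases $\hat x=0$ is the only solution, and we define $D$ using the saddle point $\hat w=0$.

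\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\geq2$, let $p_1,\dots,p_n$ be any sampling probabilities with minimum $p$, and let $0<\gamma<1$. There is an exponent $q_1=q_1(\gamma,p)$ satisfying
\begin{equation}\label{q1}
q_1\leq2+C_*(1-\gamma^2+p),\qquad q_1<4\ \text{ if }\gamma^2\geq0.9,\qquad\limsup_{\gamma\to0}q_1\leq14,
\end{equation}
where $C_*$ is an absolute constant, with the following property. Let $q>q_1$, let $\beta$ be small enough, and take $\tau=\sigma_i=1$. Then \eqref{ridge} and \eqref{lp} satisfy Assumptions~\ref{assu} and \ref{reg}, and for $y^0=0$ and a suitable $x^0$:
\begin{enumerate}[label=\roman*)]
\item On \eqref{ridge}, $\sup_k\E\|x^k-\hat x\|^q=\infty$, and
\[
\Prob\Big(\sup_k\|x^k-\hat x\|\geq R\Big)\geq cR^{-q}\qquad\text{for all }R\geq1 .
\]
\item On \eqref{lp}, for all large $k$,
\[
\Prob\Big(\|x^k-\hat x\|\geq k\ \text{ and }\ D(w^K_{\rm av})\geq k^2/K\text{ for all }K\geq k\Big)\geq ck^{-q}.
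\]
In particular, $\E\|x^k-\hat x\|^2\geq ck^{2-q}$.
\end{enumerate}
\end{theorem}

When $n\geq1/(1-\gamma^2)$, both $q_0-2$ and the bound on $q_1-2$ are of order $1-\gamma^2$. The worst-case mean-square rate under Assumption~\ref{reg} is then $k^{-\Theta(1-\gamma^2)}$. Letting $\gamma\to1$ and $n\to\infty$ gives exact exponents.

\begin{corollary}\label{cor}
Let Assumption~\ref{assu} hold, let $f^*(y^0)<\infty$, and let $\varepsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:
\begin{enumerate}[label=\alph*)]
\item $\sup_k|w^k-\hat w|\leq C\delta^{-1/2}$;
\item $D(w^K_{\rm av})\leq C\delta^{-1}/K$, for any given $K$;
\item under Assumption~\ref{reg}, $\dist(w^k,\Sol)\leq\varepsilon$ for all $k\geq C(\log(1/\varepsilon)+\delta^{-1/2})$.
\end{enumerate}
None of the exponents $1/2$, $1$, $1/2$ can be replaced by a smaller universal one, even with $C$ depending on the problem. For no fixed $n\geq2$ and $\gamma\in(0,1)$ can the power of $1/\delta$ be replaced by a power of $\log(1/\delta)$.
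\end{corollary}

\begin{proof}
Parts a) and c) follow from Theorems~\ref{thm:tail} and \ref{thm:rate}. Part b) is Markov's inequality applied to the known bound $\E D(w^K_{\rm av})\leq C/K$ \cite{spdhg}. By Theorem~\ref{thm:lower}, valid exponents must be at least $1/q$, $2/q$ and $1/q$ respectively, for every $q>q_1$. By \eqref{q1}, such a $q$ always exists, and it can be taken arbitrarily close to $2$ by choosing $\gamma$ near $1$ and $n$ large. \qed
\end{proof}

\section{Sketch of the Proof}\label{sec:sketch}

Rescaling $x$ by $\tau^{-1/2}$ and $y_i$ by $\sigma_i^{-1/2}$, we assume from now on that $\tau=\sigma_i=1$, so that $\|A_i\|^2\leq\gamma^2p_i$. We write $\E_k$ for expectation given $j^0,\dots,j^{k-1}$. Assumption~\ref{assu} is in force throughout.

Following \cite{gde}, we view SPDHG as a random product of operators, but we use a different state. For $u=(v,y)\in X\times Y$ put
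\begin{gather*}
x=\prox_g(v-A^Ty),\qquad d_i=\prox_{f_i^*}(y_i+A_ix)-y_i,\\
T_ju=\big(x-p_j^{-1}A_j^Td_j,\ (y_1,\dots,y_j+d_j,\dots,y_n)\big).
\end{gather*}
With $v^k=x^k-A^T(\bar y^k-y^k)$ and $u^k=(v^k,y^k)$, Algorithm~\ref{alg} reads $u^0=w^0$, $u^{k+1}=T_{j^k}u^k$. The point $x$ belonging to $u^k$ is $x^{k+1}$.

The optimality conditions of the proximal steps say that
\[
\varphi:=(v-x+A^Td,\,-d)\in F(\tilde w),\qquad\text{where }\tilde w:=(x,y+d).
\]
For $\hat w\in\Sol$ define
\[
r(u)=\|\tilde w-u\|,\qquad m(u,\hat w)=\langle\varphi,\tilde w-\hat w\rangle\geq0 .
\]
The residual $r$ is continuous, it vanishes exactly on $\Sol$, and $\|\varphi\|\leq Cr(u)$.

\begin{lemma}\label{step}
For all $u\in X\times Y$, $\hat w\in\Sol$ and $1\leq i\leq n$,
\begin{gather}
\sum_jp_j|T_ju-\hat w|^2\leq|u-\hat w|^2-(1-\gamma^2)r(u)^2-2m(u,\hat w),\label{descent}\\
\sum_jp_j|T_ju-u|^2\leq3r(u)^2,\label{var}\\
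|T_iu-\hat w|\leq3|u-\hat w|,\qquad\|x-\hat x\|\leq\sqrt2\,|u-\hat w|.\label{jump}
\end{gather}
In particular, $|w^{k+1}-\hat w|\leq4|u^k-\hat w|$.
\end{lemma}

The same residual controls the descent in \eqref{descent} and the noise in \eqref{var}. This allows us to go beyond the second moment.

\begin{proposition}\label{moment}
For all $u\in X\times Y$ and $\hat w\in\Sol$,
\[
\sum_jp_j|T_ju-\hat w|^{q_0}\leq|u-\hat w|^{q_0}-(q_0-2)\,|u-\hat w|^{q_0-2}\big(r(u)^2+m(u,\hat w)\big).
\]
\end{proposition}

Let $\rho_k=\dist(u^k,\Sol)$, and let $J_k(R)$ be the number of $l<k$ with $\rho_l>R$. The next result says that the iterates contract near $\Sol$, and approach $\Sol$ at least at constant speed from far away.

\begin{proposition}\label{drift}
Under Assumption~\ref{reg} there is $c_0\in(0,1)$ such that
\[
(\E_k\,\rho_{k+1}^{q_0})^{1/q_0}\leq\rho_k-c_0\min(\rho_k,1).
\]
\end{proposition}

\begin{proposition}\label{recur}
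Under the hypotheses of Theorem~\ref{thm:rate}~ii), there are $R\geq1$ and $\theta>0$ such that $\Prob(k-J_k(R)\leq\theta k)\leq Ce^{-ck}$.
\end{proposition}

The lower bounds rest on a two-dimensional model, which is SPDHG for one scalar equality constraint sampled with probability $p\leq1/2$. For $z=(\nu,\eta)\in\mathbb R^2$ and $s=\nu-p\gamma\eta$, put
\begin{equation}\label{model}
M_0z=(s,\eta),\qquad M_1z=\big((1-\gamma^2)s,\ \eta+\gamma s\big).
\end{equation}
The map $M_1$ acts when the constraint is sampled, and $M_0$ acts otherwise. The waiting time $N$ satisfies $\Prob(N=l)=p(1-p)^{l-1}$ for $l\geq1$. Let $\Pi_\ell$ be a product of $\ell$ independent copies of $M_1M_0^{N-1}$. We call $q\geq2$ \emph{unstable} if
\[
\min_{\|z\|=1}\E\|\Pi_\ell z\|^q>1\quad\text{for some }\ell,
\]
and we let $q_1$ be the infimum of the unstable exponents. By Jensen's inequality, every $q>q_1$ is unstable.

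\begin{proposition}\label{index}
The exponent $q_1$ satisfies \eqref{q1}.
\end{proposition}

\begin{proposition}\label{excursion}
Let $q$ be unstable, let $p_1=p$, and let $\iota_k$ be the indicator of $\{j^k=1\}$. There are $\epsilon,c,C>0$ with the following property. If each $z^k\in\mathbb R^2$ is a function of $j^0,\dots,j^{k-1}$, if $\|z^0\|=2$, and if
\begin{equation}\label{perturb}
\|z^{k+1}-M_{\iota_k}z^k\|\leq\epsilon(1+\|z^k\|)\qquad\text{for all }k,
\end{equation}
then $\Prob\big(\max_{k\leq C\log R}\|z^k\|\geq R\big)\geq cR^{-q}$ for all $R>2$.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:tail}]
By Proposition~\ref{moment}, $|u^k-\hat w|^{q_0}$ is a nonnegative supermartingale. Ville's maximal inequality and the last statement of Lemma~\ref{step} give the tail bound.

Almost sure convergence follows by the usual argument \cite{combettes}. By \eqref{descent}, $\E\sum_kr(u^k)^2<\infty$, so $r(u^k)\to0$ almost surely. Almost surely, $|u^k-\hat w|$ also converges for all $\hat w$ in a countable dense subset of $\Sol$, and hence for all $\hat w\in\Sol$. The sequence $u^k$ then has a cluster point $w^\infty$. It satisfies $r(w^\infty)=0$, so $w^\infty\in\Sol$ and $u^k\to w^\infty$. Since $\|x^{k+1}-v^k\|\leq r(u^k)$, also $w^k\to w^\infty$.

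Finally, $\sup_k|w^k-w^\infty|\leq2\sup_k|w^k-\hat w|$, and this lies in $L^s$ for $s<q_0$ by the tail bound. Dominated convergence gives convergence in $L^s$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rate}]
Since $\dist(w^{k+1},\Sol)\leq4\rho_k$, it suffices to bound $\rho_k$. For $R\geq1$, Proposition~\ref{drift} shows that $(1-c_0/R)^{-2(k-J_k(R))}\rho_k^2$ is a supermartingale. Hence
\begin{equation}\label{good}
\E\big[\rho_k^2;\ k-J_k(R)\geq\theta k\big]\leq(1-c_0/R)^{2\theta k}\rho_0^2\qquad(\theta>0).
\end{equation}

i) Write $J_k=J_k(1)$. By Proposition~\ref{drift} and Minkowski's inequality, $(\rho_k+c_0J_k)^{q_0}$ is a supermartingale, so its expectation is at most $\rho_0^{q_0}$. It follows that
\[
\E[\rho_k^2;\ J_k>k/2]\leq\rho_0^{q_0}(c_0k/2)^{2-q_0},\qquad\Prob(J_\infty>k/2)\leq\rho_0^{q_0}(c_0k/2)^{-q_0}.
\]
The first bound and \eqref{good}, with $R=1$ and $\theta=1/2$, give the mean-square rate. The second bound, \eqref{good} and Markov's inequality give
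\[
\Prob\big(\rho_l>(1-c_0)^{l/4}\text{ for some }l\geq k\big)\leq Ck^{-q_0}+\rho_0^2\sum_{l\geq k}(1-c_0)^{l/2}\leq Ck^{-q_0}.
\]

ii) Take $R$ and $\theta$ from Proposition~\ref{recur}. Since $\E\rho_k^{q_0}\leq\rho_0^{q_0}$ and $q_0>2$, H\"older's inequality gives
\[
\E\big[\rho_k^2;\ k-J_k(R)\leq\theta k\big]\leq\rho_0^2\,(Ce^{-ck})^{1-2/q_0}.
\]
Adding \eqref{good} proves the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Both problems are piecewise linear-quadratic and have $\|A_i\|^2=\gamma^2p_i$. Their saddle sets are $\{0\}$ and $\{(0,y):\gamma\sqrt{p_i}\,|y_i|\leq\beta\text{ for all }i\}$. So both assumptions hold. The bounds \eqref{q1} are Proposition~\ref{index}.

Relabel so that $p_1=p\leq1/2$, and let $\beta\leq1$. Start from $\xi^0=(2,0,\dots,0)$, with $t^0=\beta\xi^0$ in \eqref{lp}. The updates do not couple different indices $i$, so we follow $i=1$ and drop the subscript from $\xi_1^k$ and $t_1^k$. Put
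\[
\eta^k=y_1^k/\sqrt p,\qquad\nu^k=\xi^k-\gamma(\eta^k-\eta^{k-1}),\qquad z^k=(\nu^k,\eta^k),
\]
with $\eta^{-1}=0$. Then $\nu^k$ is the first coordinate of $v^k$, and the first coordinate of $v^k-A^Ty^k$ is $s=\nu^k-p\gamma\eta^k$.

For \eqref{ridge} we have $\xi^{k+1}=s/(1+\beta)$, and $\eta^{k+1}=(\eta^k+\gamma\xi^{k+1})/(1+\beta)$ when $j^k=1$. Comparing with \eqref{model}, we get \eqref{perturb} with $\epsilon=O(\beta)$.

For \eqref{lp}, $(\xi^{k+1},t^{k+1})$ is the projection of $(s,t^k-1)$ onto the cone $\{\beta|\xi|\leq t\}$. The optimality conditions give a multiplier $\lambda\geq0$ with
\begin{equation}\label{ratchet}
t^{k+1}=t^k-1+\lambda,\qquad|\xi^{k+1}-s|\leq\beta\lambda .
\end{equation}
Here $\lambda$ is at most the distance from $(s,t^k-1)$ to the cone, which is at most $\beta|s|+1$ because $t^k\geq0$. Also $\eta^{k+1}=\eta^k+\gamma\xi^{k+1}$ when $j^k=1$. Thus \eqref{perturb} holds with $\epsilon=2\beta$.

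In both cases $|\eta^{k+1}|\leq|\eta^k|+|\xi^{k+1}|$, so $\|z^k\|\leq(3k+1)\max_{l\leq k}|\xi^l|$. Fix $q_1<q'<q''<q$. For small $\beta$ we may apply Proposition~\ref{excursion} with exponent $q'$ at level $R^{q''/q'}$. For all large $R$ this gives
\begin{equation}\label{spike}
\Prob\Big(\max_{l\leq C\log R}|\xi^l|\geq R\Big)\geq cR^{-q''}.
\end{equation}
The tail bound in i) follows. We also get $\sum_{l\leq C\log R}\E|\xi^l|^q\geq cR^{q-q''}$, so the $q$-th moments are unbounded.

For ii), take $R=3k/\beta$, with $k$ so large that $C\log R\leq k/2$. On the event in \eqref{spike}, some $l\leq k/2$ has $t^l\geq\beta|\xi^l|\geq3k$. By \eqref{ratchet}, $t$ decreases by at most $1$ per iteration, so $t^l\geq2k$ for all $k/2\leq l\leq k$. Hence $\|x^k-\hat x\|\geq k$. Since $D(w)=g(x)$ and all $t_i^l\geq0$, we also have $K\,D(w^K_{\rm av})\geq\sum_{l=1}^Kt^l\geq k^2$ for every $K\geq k$. \qed
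\end{proof}

\section{Proof of the Estimates}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{step}}

After translating the variables and adding linear terms to $g$ and $f_i^*$, we may assume $\hat w=0$. Then $0\in\partial g(0)$ and $0\in\partial f_i^*(0)$, so by monotonicity
\[
m_0=\langle v-A^Ty-x,\,x\rangle\geq0,\qquad m_i=\langle A_ix-d_i,\,y_i+d_i\rangle\geq0 .
\]
Their sum $m_0+\dots+m_n$ equals $m(u,0)$. Expanding squares gives
\begin{align*}
\|x\|^2&=\|v\|^2-\|x-v\|^2-2m_0-2\langle y,Ax\rangle,\\
|T_ju|^2&=|(x,y)|^2+p_j^{-1}\big(2\langle y_j-A_jx,d_j\rangle+\|d_j\|^2+p_j^{-1}\|A_j^Td_j\|^2\big).
\end{align*}
We substitute $\langle y_j-A_jx,d_j\rangle=\langle y_j,A_jx\rangle-m_j-\|d_j\|^2$ and use $\|A_j\|^2\leq\gamma^2p_j$. This yields
\begin{equation}\label{path}
\begin{aligned}
|T_ju|^2\leq{}&|u|^2-\|x-v\|^2-2m_0-p_j^{-1}\big((1-\gamma^2)\|d_j\|^2+2m_j\big)\\
&+2\big(p_j^{-1}\langle y_j,A_jx\rangle-\langle y,Ax\rangle\big).
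\end{aligned}
\end{equation}
The second line has mean zero under the weights $p_j$, and $r(u)^2=\|x-v\|^2+\|d\|^2$. This proves \eqref{descent}. For \eqref{var}, note that
\[
\sum_jp_j|T_ju-u|^2\leq2\|x-v\|^2+(2\gamma^2+1)\|d\|^2 .
\]
Next, $\|p_j^{-1}A_j^Ty_j\|\leq|(0,y)|$ for each $j$, and averaging gives $\|A^Ty\|\leq|(0,y)|$. Hence $\|x\|\leq\|v-A^Ty\|\leq\sqrt2\,|u|$. The second line of \eqref{path} is therefore at most $4\sqrt2\,|u|^2\leq8|u|^2$, which proves \eqref{jump}. Finally, $|w^{k+1}|^2\leq\|x^{k+1}\|^2+|u^{k+1}|^2\leq11|u^k|^2$. \qed

\subsection{Proof of Proposition~\ref{moment}}

For $2\leq q\leq3$ and $t\geq0$ let
\begin{equation}\label{hq}
h_q(t)=t^q-1-\tfrac q2(t^2-1),\qquad\text{so that}\quad h_q'(t)=qt(t^{q-2}-1).
\end{equation}
For $t\geq1$ we have $t^{q-2}-1\leq(q-2)(t-1)$. For $0<t\leq1$ we have $t(1-t^{q-2})\leq(q-2)\,t\log(1/t)\leq(q-2)(1-t)$. So $|h_q'(t)|\leq3q(q-2)|t-1|$ on $[0,3]$, and
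\[
0\leq h_q(t)\leq\tfrac32\,q(q-2)(t-1)^2\qquad(0\leq t\leq3).
\]
Let $q=q_0$, $a=|u-\hat w|$ and $a_j=|T_ju-\hat w|$. The case $a=0$ is trivial. Otherwise $a_j/a\leq3$ by \eqref{jump}, and $|a_j-a|\leq|T_ju-u|$. Using \eqref{descent} and \eqref{var},
\begin{align*}
\sum_jp_ja_j^q&\leq a^q+\tfrac q2a^{q-2}\sum_jp_j\big(a_j^2-a^2+3(q-2)(a_j-a)^2\big)\\
&\leq a^q-\tfrac q2a^{q-2}\Big(\big(1-\gamma^2-9(q-2)\big)r(u)^2+2m(u,\hat w)\Big).
\end{align*}
Since $1-\gamma^2-9(q_0-2)=q_0-2\leq1$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{drift}}

Let $\hat w$ be the saddle point nearest to $u$, and let $\rho=|u-\hat w|$. We claim that
\begin{equation}\label{growth}
r(u)^2+m(u,\hat w)\geq c\min(\rho^2,\rho)\qquad\text{for all }u .
\end{equation}
Given \eqref{growth}, Proposition~\ref{moment} yields $\E_k\rho_{k+1}^{q_0}\leq\rho_k^{q_0}\big(1-c\min(1,1/\rho_k)\big)$. The result then follows from $(1-t)^{1/q_0}\leq1-t/q_0$.

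Since $\Sol$ is compact, the subregularity inequality holds with a single constant on a neighbourhood of $\Sol$. The map $u\mapsto\tilde w$ is continuous and fixes the points of $\Sol$. So for small $\rho$ we have $\rho\leq|u-\tilde w|+C\|\varphi\|\leq Cr(u)$, which gives \eqref{growth}. When $\rho$ ranges over a compact subinterval of $(0,\infty)$, \eqref{growth} holds because $r$ is continuous and positive on the corresponding compact set.

Suppose that \eqref{growth} fails for large $\rho$. Then there are points $u_l$, with associated $\tilde w_l$, $\varphi_l$ and $\hat w_l$, such that
\[
\|u_l\|\to\infty,\qquad r(u_l)^2+m(u_l,\hat w_l)=o(\|u_l\|).
\]
It follows that $\|\tilde w_l-u_l\|$ and $\|\varphi_l\|$ are $o(\|u_l\|)$. Since $\Sol$ is bounded, so is $\langle\varphi_l,\tilde w_l\rangle=m(u_l,\hat w_l)+\langle\varphi_l,\hat w_l\rangle$. Pass to a subsequence along which $\tilde w_l/\|u_l\|$ tends to a unit vector $e$.

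Let $\psi\in F(w)$ be arbitrary. Dividing $\langle\varphi_l-\psi,\tilde w_l-w\rangle\geq0$ by $\|u_l\|$ and passing to the limit gives $\langle\psi,e\rangle\leq0$. Hence $\langle\psi,w-(\hat w+te)\rangle\geq0$ for all $\hat w\in\Sol$ and $t\geq0$. As $F$ is maximal monotone, $\hat w+te\in\Sol$ for all $t\geq0$. This contradicts the boundedness of $\Sol$. \qed

\subsection{Proof of Proposition~\ref{recur}}

We split the state into a part that contracts on average and a part that can only move by bounded steps.

Let $G$ and $H_i$ be the Hessians of the quadratic parts of $g$ and $f_i$. Linear terms are included in the Lipschitz parts. Replacing $g$ and $f_i$ by their quadratic parts gives a problem with linear operators $T_j^0$ and saddle set
\[
\Sol_0=X_0\times\{0\},\qquad X_0=\{x:\ Gx=0,\ H_iA_ix=0\text{ for all }i\}.
\]
Let $P$ be the orthogonal projection onto $\Sol_0$, and put
\[
\zeta_k=\dist(u^k,\Sol_0),\qquad b_k=\dist(Pu^k,\Sol).
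\]
Then $\rho_k\leq\zeta_k+b_k$. We first show that for some $a\in(0,1)$ and $B\geq1$,
\begin{equation}\label{split}
\E_k\zeta_{k+1}\leq(1-a)\zeta_k+B,\qquad\zeta_{k+1}\leq3\zeta_k+B,\qquad|b_{k+1}-b_k|\leq B.
\end{equation}

Adding a convex Lipschitz function changes a proximal map by a bounded amount, and $\prox_{f_i^*}=I-\prox_{f_i}$. Hence $T_j-T_j^0$ is a bounded map. The residual of the quadratic problem is a seminorm with kernel $\Sol_0$, so it is at least $c\dist(\cdot,\Sol_0)$. Applying \eqref{descent} and \eqref{jump} to that problem gives the first two bounds in \eqref{split}.

For the third, note that
\[
v^k-v^{k+1}\in\partial g(x^{k+1})+A^Ty^k+A^TQ(y^{k+1}-y^k).
\]
Subgradients of $g$ lie within bounded distance of the range of $G$. Each $y_i^k$ is either $y_i^0$ or a subgradient of $f_i$, so it lies within bounded distance of the range of $H_i$. The ranges of $G$ and $A_i^TH_i$ are orthogonal to $X_0$. So $|Pu^{k+1}-Pu^k|$ is bounded by a constant, and \eqref{split} follows.

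For every $\hat w\in\Sol$,
\[
|u^k-\hat w|^2-|Pu^k-\hat w|^2=|(I-P)(u^k-\hat w)|^2-|(I-P)\hat w|^2 .
\]
Since $\Sol$ is bounded, this gives $b_k\,|\rho_k-b_k|\leq|\rho_k^2-b_k^2|\leq(\zeta_k+C)^2$. We use this at times $k$ and $k+1$, together with \eqref{split} and Proposition~\ref{drift}. It shows that for every $M$ there is $M'$ such that
\begin{equation}\label{bdrift}
\zeta_k\leq M\ \text{ and }\ b_k\geq M'\quad\Longrightarrow\quad\E_kb_{k+1}\leq b_k-c_0/2 .
\end{equation}

Choose $\alpha>0$ with $e^{\alpha B}\leq1+a/4$ and $\alpha B^2\leq c_0/4$. Let $M=\max\{8B/a,\,16B/(\alpha c_0)\}$, and define $W_k=e^{\alpha b_k}(\zeta_k+M)\geq1$. By \eqref{split},
\begin{equation}\label{W}
e^{-\alpha b_k}\,\E_kW_{k+1}\leq(1-\tfrac34a)\zeta_k+2B+M\,\E_ke^{\alpha(b_{k+1}-b_k)}.
\end{equation}
If $\zeta_k\geq M$, the right-hand side is at most $\zeta_k+M-a\zeta_k/4\leq(1-a/8)(\zeta_k+M)$. If $\zeta_k\leq M$ and $b_k\geq M'$, then by \eqref{bdrift} the last expectation is at most $1-\alpha c_0/2+\alpha^2B^2\leq1-\alpha c_0/4$. The right-hand side is then at most $(1-\frac34a)\zeta_k+(1-\alpha c_0/8)M$.

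Put $R=M+M'$. If $\rho_k>R$, one of these two cases occurs, so $\E_kW_{k+1}\leq(1-a')W_k$ for a constant $a'\in(0,1)$. In every case, \eqref{W} gives $\E_kW_{k+1}\leq4W_k$. Thus $(1-a')^{-J_k(R)}\,4^{-(k-J_k(R))}\,W_k$ is a supermartingale, and Markov's inequality yields
\[
\Prob(k-J_k(R)\leq\theta k)\leq W_0\,(1-a')^{(1-\theta)k}\,4^{\theta k}.
\]
For small $\theta>0$ this decays exponentially. \qed

\subsection{Proof of Proposition~\ref{index}}

Let $\omega=pN$. It has mean $1$ and variance $1-p$. Since $p\leq1/2$,
\begin{equation}\label{geom}
4^{-t}\leq\Prob(\omega\geq t)\leq2e^{-t}\qquad(t>0).
\end{equation}
By \eqref{model}, the vector $z^+=M_1M_0^{N-1}z$ has coordinates
\begin{equation}\label{cycle}
\nu^+=(1-\gamma^2)(\nu-\gamma\omega\eta),\qquad\eta^+=\eta+\gamma\nu-\gamma^2\omega\eta .
\end{equation}

\paragraph{A criterion.}
Let $\kappa_q=\min_{a\in\mathbb R}(\E|\omega-a|^q)^{1/q}$. By \eqref{cycle}, the $L^q$ norm of $\eta^+$ is at least $\gamma^2\kappa_q|\eta|$. It is also at least $|\E\eta^+|=|(1-\gamma^2)\eta+\gamma\nu|$. Together these bounds show that it is at least $c\|z\|$. Using this for the first factor of $\Pi_\ell$, and the first bound for the other factors, we get
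\[
(\E\|\Pi_\ell z\|^q)^{1/q}\geq c\,(\gamma^2\kappa_q)^{\ell-1}\|z\|.
\]
So $q$ is unstable whenever $\gamma^2\kappa_q>1$.

Let $t=(q-1)/2$. If $|a-1|\geq t$, the $L^q$ norm of $\omega-a$ is at least $t$. Otherwise $|\omega-a|\geq t$ on $\{\omega\geq q\}$, and by \eqref{geom} the norm is at least $t/4$. Hence $\kappa_q\geq(q-1)/8$, and
\begin{equation}\label{crude}
q_1\leq1+8/\gamma^2 .
\end{equation}

\paragraph{Large steps.}
Suppose that $\theta:=1-\gamma^2+p\leq10^{-3}$, and let $q=2+1000\,\theta\leq3$. With $h_q$ from \eqref{hq},
\[
\E|\omega-a|^q=1-\tfrac q2p+\tfrac q2(1-a)^2+\E\,h_q(|\omega-a|).
\]
The function $h_q$ is nonnegative, it increases on $[1,\infty)$, and $h_q(2)\geq(4\log2-\frac32)(q-2)\geq q-2$. If $a\leq2$, the last term is at least $(q-2)\Prob(\omega\geq4)\geq(q-2)/256$. If $a>2$, the term before it is at least $1$. Therefore
\[
(\gamma^2\kappa_q)^q\geq\big(1-3(1-\gamma^2)\big)\big(1-\tfrac32p+3.9\,\theta\big)\geq1-3\theta+3.8\,\theta>1,
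\]
and $q_1\leq2+1000\,\theta$.

The central moments of $\omega$ are $\mu_2=1-p$, $\mu_3=(1-p)(2-p)$ and $\mu_4=(1-p)(9-9p+p^2)$. Thus
\[
\kappa_4^4\geq\min_b\,(\mu_4+4b\mu_3+6b^2\mu_2)=\tfrac13(1-p)(19-19p+p^2)\geq\tfrac{19}{12}.
\]
If $\gamma^2\geq0.9$, then $\gamma^2\kappa_4>1$. Since $\kappa_q$ is continuous in $q$, we get $q_1<4$.

\paragraph{Small steps.}
Fix $q>14$, and let $z=(\nu,\eta)=(\cos\phi,\sin\phi)$. By \eqref{cycle},
\[
\|z^+\|^2=1+2\gamma(1-\omega)\nu\eta+\gamma^2\big((\omega^2-2\omega)\eta^2-\nu^2\big)+O\big(\gamma^3(1+\omega)^2\big).
\]
By \eqref{geom}, each moment of $\omega$ is bounded uniformly in $p$. The error terms below are therefore uniform in $\phi$ and $p$. Taylor expansion gives $\E\|z^+\|^q=1+\gamma^2V(\phi)+O(\gamma^3)$, where
\[
V(\phi)=\tfrac q2\big((q-2)(1-p)\nu^2\eta^2-\nu^2-p\eta^2\big).
\]
The mean of $V$ over the circle is
\[
\bar V=\tfrac q{16}\big((q-2)(1-p)-4(1+p)\big)\geq\tfrac q{32}(q-14)>0 .
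\]
Let $\psi$ be the trigonometric polynomial with mean zero and $\psi'=\bar V-V$. Let $\Psi$ be its $q$-homogeneous extension to $\mathbb R^2$, which is of class $C^3$. Since $\E z^+=z+\gamma(-\eta,\nu)+O(\gamma^2)$, we have $\E\Psi(z^+)=\Psi(z)+\gamma\psi'(\phi)+O(\gamma^2)$. So $U=\|\cdot\|^q+\gamma\Psi$ satisfies
\[
\E\,U(z^+)=U(z)+\gamma^2\bar V+O(\gamma^3)\qquad(\|z\|=1).
\]
Hence there is $\gamma_0(q)>0$, independent of $p$, such that for $\gamma\leq\gamma_0(q)$ and all $z$,
\[
\tfrac12\|z\|^q\leq U(z)\leq2\|z\|^q,\qquad\E\,U(z^+)\geq(1+\gamma^2\bar V/4)\,U(z).
\]
Iterating shows that $q$ is unstable. This proves the last bound in \eqref{q1}.

Together with \eqref{crude}, it also shows that $q_1\leq\max\{16,\,1+8/\gamma_0(16)^2\}$ for all $\gamma$ and $p$. This gives the first bound in \eqref{q1} in the remaining case $1-\gamma^2+p>10^{-3}$. \qed

\subsection{Proof of Proposition~\ref{excursion}}

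The quantity $\min_{\|z\|=1}\E\|\Pi_\ell z\|^q$ is supermultiplicative in $\ell$, so we can fix $\ell$ for which it is at least $4$. Divide the iterations into rounds, each ending when block $1$ has been sampled $\ell$ more times. The product $\Pi$ of the matrices $M_{\iota_k}$ over a round has the law of $\Pi_\ell$. The values $\iota_k$ in a round are independent of the past.

Call a round \emph{short} if it has at most $\Lambda$ iterations. By \eqref{geom} and \eqref{cycle}, $\E\|\Pi\|^q<\infty$. We can therefore fix $\Lambda$ such that $\E[\|\Pi z\|^q;\text{ short}]\geq3\|z\|^q$ for all $z$.

Suppose that a short round starts at $z$ with $\|z\|\geq1$ and ends at $z'$. For $\epsilon\leq1$, at most $\Lambda$ applications of \eqref{perturb} give
\[
\|z'\|\leq C_1\|z\|,\qquad\|z'-\Pi z\|\leq C_1\epsilon\|z\|,
\]
with $C_1$ independent of $\epsilon$. By Minkowski's inequality we can choose $\epsilon$ so small that, conditionally on the past,
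\begin{equation}\label{round}
\E\big[\|z'\|^q;\text{ short}\big]\geq2\|z\|^q\qquad\text{whenever }\|z\|\geq1 .
\end{equation}

Let $Z_i$ be the value of $\|z^k\|^q$ after $i$ rounds if all of them were short, and let $Z_i=0$ otherwise. Let $I$ be the first $i$ with $Z_i\notin[1,R^q)$. By \eqref{round}, $2^{-(i\wedge I)}Z_{i\wedge I}$ is a submartingale. It starts at $2^q\geq4$ and never exceeds $(C_1R)^q$.

Take $i=\lceil q\log_2R\rceil$. Outside the event $\Omega_R=\{I\leq i,\ Z_I\geq R^q\}$, the submartingale is at most $1$ at time $i$. Hence
\[
4\leq1+(C_1R)^q\,\Prob(\Omega_R).
\]
On $\Omega_R$, the level $R$ is reached within $i\Lambda\leq C\log R$ iterations. \qed

\section{Relation to Other Work}\label{sec:rel}

\subsection{Chambolle et al.\ (2018)}
Inequality \eqref{descent} is a form of the basic estimate in (\cite{spdhg}, Lemma~4.4), with the extrapolation term absorbed into a square. Corollary~\ref{cor} shows that Markov's inequality extracts the best possible power of $\delta$ from the ergodic rate of \cite{spdhg}.

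That paper also allows a random subset of the blocks to be updated at each iteration. The proof of Theorem~\ref{thm:lower} only uses whether block $1$ is updated. It therefore applies to every such sampling in which some block has probability at most $1/2$.

\subsection{Alacaoglu et al.\ (2019)}
Theorem~4.6 of \cite{afc} gives a linear rate in mean square when the subregularity inequality holds, with one constant, on a set that almost surely contains the whole trajectory. For piecewise linear-quadratic problems this is ensured by assuming compact domains. Remark~4.5 there attributes the assumption to uncontrolled excursions, and points to the same restriction in \cite{latafat}.

Our results settle whether it can be dropped for SPDHG. It can for the Lasso and support vector machines, by Theorem~\ref{thm:rate}~ii). It cannot in general, by Theorem~\ref{thm:lower}~ii). The January 2020 version of \cite{afc} also lists linear programs as globally subregular. Problem \eqref{lp} is not, since $\dist(0,F(w))$ stays bounded as $t\to\infty$ with $\xi=y=0$, and the linear rate fails for it.

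\subsection{Guti\'errez et al.\ (2020)}
The description of SPDHG by operators $T_j$ whose common fixed points are the saddle points comes from \cite{gde}, and is extended to general samplings in \cite{gde2}. Section~5.1 of \cite{gde} passes from a bound in expectation to the statement that $(1-\gamma)\|x^k-\hat x\|^2/\tau$ is almost surely at most $|w^0-\hat w|^2$. Theorem~\ref{thm:lower}~i) shows that no deterministic bound of this kind holds. The convergence theorem of \cite{gde} remains true, and Theorem~\ref{thm:tail} strengthens it.

\subsection{Kesten (1973) and Later Work on Heavy Tails}
That products of random matrices produce power-law tails goes back to Kesten \cite{kesten}. This mechanism has been studied for stochastic gradient descent \cite{gess,gsz,hm}, where heavy tails are associated with large learning rates. For SPDHG the exponent stays bounded as $\gamma\to0$, because the damping and the variance of the noise in \eqref{cycle} are both of order $\gamma^2$.

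The corrector $\Psi$ is a standard averaging device for moment Lyapunov exponents \cite{km}. The proof of Theorem~\ref{thm:rate} adapts drift arguments for Markov chains \cite{jr,mt}.

\section{Examples}\label{sec:ex}

\paragraph{Parallel MRI.}
The model in \cite{gde} minimizes $\sum_i\|A_ix-b_i\|^2+g(x)$, where $A_i$ multiplies by a coil sensitivity and then applies a subsampled Fourier transform. Its step size rule gives $\gamma^2=0.99$. For Tikhonov regularization, Theorem~\ref{thm:rate}~ii) gives a linear rate in mean square. The same holds for anisotropic total variation applied to the real and imaginary parts, provided that $A$ annihilates no nonzero constant image.

Higher moments behave differently. Suppose that coil $i$ sees only pixel $i$ and that the zero frequency is sampled. Then $A_ix$ is a multiple of $x_i$, and up to scaling \eqref{ridge} is the Tikhonov model with zero data. So for $\gamma^2=0.99$ and every number $n\geq2$ of coils, there is an instance whose mean-square error decays exponentially while its fourth moment is unbounded. This is a worst-case statement, and we make no claim about how often large excursions occur on clinical data.

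\paragraph{Two forms of the Lasso.}
Consider $\min_\xi\sum_i(A_i\xi)^2/(2\beta)+\beta\|\xi\|_1$. With $g=\beta\|\cdot\|_1$, SPDHG converges linearly in mean square by Theorem~\ref{thm:rate}~ii). The same problem can be written as a quadratic program by using the function $g$ of \eqref{lp}. For small $\beta$, the proof of Theorem~\ref{thm:lower}~ii) applies to this form, with the dual update of \eqref{ridge}. The mean-square error is then at least $ck^{2-q}$.

\paragraph{Restoring the linear rate.}
Suppose that Assumption~\ref{reg} holds and that a ball containing $\Sol$ is known. Projecting $u^k$ onto this ball in the norm $|\cdot|$ after each iteration does not increase $\rho_k$, and it keeps $\rho_k$ below some $R\geq1$. Proposition~\ref{drift} then gives $\E\rho_k^2\leq(1-c_0/R)^{2k}\rho_0^2$.

\section{Conclusions}

The cost of high confidence for SPDHG is polynomial in $1/\delta$, and Corollary~\ref{cor} gives the optimal exponents over all admissible step sizes. The iterates always converge in mean square. Under Assumption~\ref{reg} almost every run converges linearly, but the mean-square error need not, even on a linear program.

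We have not determined the worst-case tail exponent for fixed $\gamma$ and $p$. It lies between $2+(1-\gamma^2)/10$ and $2+C_*(1-\gamma^2+p)$. Its excess over $2$ is therefore known up to an absolute factor when $p\leq1-\gamma^2$.

\begin{thebibliography}{99}

\bibitem{afc}
Alacaoglu, A., Fercoq, O., Cevher, V.: On the convergence of stochastic primal-dual hybrid gradient. arXiv:1911.00799 (2019). Numbering refers to the version of January 2020

\bibitem{spdhg}
Chambolle, A., Ehrhardt, M.J., Richt\'arik, P., Sch\"onlieb, C.B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. \textbf{28}(4), 2783--2808 (2018)

\bibitem{cp}
Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. \textbf{40}(1), 120--145 (2011)

\bibitem{combettes}
Combettes, P.L., Pesquet, J.C.: Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. \textbf{25}(2), 1221--1248 (2015)

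\bibitem{gess}
Gess, B., Heydecker, D.: Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079 (2026)

\bibitem{gsz}
G\"urb\"uzbalaban, M., \c{S}im\c{s}ekli, U., Zhu, L.: The heavy-tail phenomenon in SGD. In: International Conference on Machine Learning (2021)

\bibitem{gde}
Guti\'errez, E.B., Delplancke, C., Ehrhardt, M.J.: Convergence properties of a randomized primal-dual algorithm with applications to parallel MRI. arXiv:2012.01255 (2020)

\bibitem{gde2}
Guti\'errez, E.B., Delplancke, C., Ehrhardt, M.J.: On the convergence and sampling of randomized primal-dual algorithms and their application to parallel MRI reconstruction. arXiv:2207.12291 (2022)

\bibitem{hm}
Hodgkinson, L., Mahoney, M.W.: Multiplicative noise and heavy tails in stochastic optimization. In: International Conference on Machine Learning (2021)

\bibitem{jr}
Jarner, S.F., Roberts, G.O.: Polynomial convergence rates of Markov chains. Ann. Appl. Probab. \textbf{12}(1), 224--247 (2002)

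\bibitem{kesten}
Kesten, H.: Random difference equations and renewal theory for products of random matrices. Acta Math. \textbf{131}, 207--248 (1973)

\bibitem{km}
Khasminskii, R., Moshchuk, N.: Moment Lyapunov exponent and stability index for linear conservative system with small random perturbation. SIAM J. Appl. Math. \textbf{58}(1), 245--256 (1998)

\bibitem{latafat}
Latafat, P., Freris, N.M., Patrinos, P.: A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. IEEE Trans. Autom. Control \textbf{64}(10), 4050--4065 (2019)

\bibitem{liang}
Liang, J., Fadili, J., Peyr\'e, G.: Convergence rates with inexact non-expansive operators. Math. Program. \textbf{159}, 403--434 (2016)

\bibitem{mt}
Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic Stability. Springer (1993)

\bibitem{robinson}
Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. \textbf{14}, 206--214 (1981)

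\bibitem{rw}
Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer (1998)

\end{thebibliography}
\end{document}
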